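# Short Proofs for the Worst-case and Smoothed Complexity of ICP, with an Application to the *k*-means Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Arthur and Vassilvitskii proved that the Iterative Closest Point (`ICP`) algorithm has smoothed complexity bounded by a polynomial whose degree does not depend on the dimension. We give a short proof of this theorem. It withholds a single point, counts the assignments that remain possible, and computes one expectation. There is no case analysis, and only one of the two point sets has to be perturbed. The same argument yields their $n^{O(k)}$ smoothed bound for `k-means`. We also give short proofs of their explicit tail bound and their $\Omega(n/d)^{d+1}$ lower bound for `ICP`.

## 1. Introduction

How much must one know about a local search algorithm to prove that noise makes it fast? A smoothed analysis in the sense of Spielman and Teng [9] often sorts the iterations into types, and finds a separate reason for each type to make progress. Arthur and Vassilvitskii [2] analyzed `ICP` and `k-means` in this way. When few points are reassigned, a union bound shows that a center of mass moves noticeably. When many are reassigned, that union bound is too large, and a second, geometric argument takes over.

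We show that one argument covers all iterations. Reveal every input point but one. Wherever the last point falls, the assignments that `ICP` can use belong to a list of size $n^{O(d)}$ that is already determined. A step between two of these assignments that involves the last point has length at most $\epsilon$ with probability at most $(n\epsilon/\sigma)^d$. Both exponents are linear in $d$, so a polynomially small $\epsilon$ pays for the whole list.

The closest precedent we know is due to Manthey and Röglin [8, Lemma 5]. They withhold the points that switch clusters in a `k-means` iteration, and take a union bound over the Voronoi partitions of the rest. They use this to show that, when many points switch, one of them is far from a bisector. We withhold one point and apply the count to the length of the step, which makes the number of switching points irrelevant.

Throughout, a point set in $\mathbb{R}^d$ is **$\sigma$-perturbed** if its points are independent normal vectors with arbitrary means and covariance $\sigma^2 I$.

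### 1.1. The `ICP` algorithm

`ICP` was introduced by Besl and McKay [3] to align a point set $\mathcal{A}$ with a point set $\mathcal{B}$. It alternates between matching the points of $\mathcal{A}$ to their nearest neighbors in $\mathcal{B}$, and moving $\mathcal{A}$ to fit that matching. As in [2, 4], the motions are translations, and $n=|\mathcal{A}|+|\mathcal{B}|$.

Ezra, Sharir and Efrat [4] showed that the worst-case number of iterations is $\Omega(n\log n)$ and $O(n^2d)^d$. Arthur and Vassilvitskii raised the lower bound to $\Omega(n/d)^{d+1}$, which is the case $q=\lfloor n/(9d)\rfloor$ of the following statement.

**Theorem 1.1** (`ICP` lower bound)**.** *For all integers $q,d\ge1$, there are $\mathcal{A},\mathcal{B}\subset\mathbb{R}^d$ with at most $9qd$ points in total, and a starting translation from which `ICP` performs at least $q^{d+1}$ iterations.*

Our main concern is their smoothed upper bound, which we prove under a weaker hypothesis.

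**Theorem 1.2** (Smoothed `ICP` complexity)**.** *Let $\mathcal{A}\subset\mathbb{R}^d$ be fixed, let $\mathcal{B}$ be $\sigma$-perturbed, and let $D$ be the larger of their diameters. There is a random variable $Z\ge0$ with $\mathbf{E}[Z]\le1$ such that, from every starting translation, the number of `ICP` iterations is at most*
$$2+4n^{40}(D/\sigma)^2+Z.$$

An iteration takes $O(n^2d)$ operations, so the expected running time is polynomial in $n$, $d$ and $D/\sigma$. Conditioning on $\mathcal{A}$ covers the model of [2], in which both sets are perturbed. As in [2], $D$ is measured after the perturbation. If $D_0$ is its value before, then $D$ is at most $D_0$ plus twice the largest displacement, and so $\mathbf{E}[D^2]\le 2D_0^2+8nd\sigma^2$.

The degree of this polynomial is higher than the one obtained in [2]. Section 4.3 gives a separate short argument that recovers the explicit bound of [2] and improves it by a factor of $d$.

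### 1.2. The `k-means` method

Lloyd's `k-means` method [7] alternates between assigning $n$ points to the nearest of $k\le n$ centers, and moving each center to the center of mass of its points. Inaba, Katoh and Imai [6] obtained a worst-case bound of $n^{O(kd)}$ by counting Voronoi partitions, and Arthur and Vassilvitskii showed that smoothing removes $d$ from the exponent. Our proof of Theorem 1.2 gives this result with almost no change.

**Theorem 1.3** (Smoothed `k-means` complexity)**.** *Let $\mathcal{X}\subset\mathbb{R}^d$ be a $\sigma$-perturbed set of $n$ points with diameter $D$, and let $0<p\le1$. There is an integer random variable $Z\ge0$ with $\mathbf{E}[Z]\le p$ such that, from any initial centers, the number of `k-means` iterations is at most*
$$k+1+n^{24k+11}(D/\sigma)^2p^{-2/d}+Z.$$

Taking $p=1$ bounds the expectation, and in general $Z=0$ with probability at least $1-p$. Better dependence on $k$ is known through much longer arguments. Manthey and Röglin [8] reached $n^{O(\sqrt k)}$, and Arthur, Manthey and Röglin [1] reached a polynomial.

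None of our proofs relies on a cited result. Sections 4 and 5 do not use Section 3.

## 2. Preliminaries (`ICP`)

Write $\mathcal{A}=\{a_1,\dots,a_m\}$ and $\mathcal{B}=\{b_1,\dots,b_r\}$, so that $n=m+r$, and let $[m]=\{1,\dots,m\}$. An **assignment** is a map $N:[m]\to[r]$. Define
$$x(N)=\frac1m\sum_i\big(b_{N(i)}-a_i\big),\qquad \phi(N,x)=\frac1m\sum_i\|a_i+x-b_{N(i)}\|^2 .$$
Expanding the squares gives
$$\phi(N,x)=\phi(N,x(N))+\|x-x(N)\|^2. \tag{1}$$

`ICP` starts from any translation $x_0$. Iteration $t\ge1$ does the following.

1. For each $i$, let $N_t(i)$ be the label of the point of $\mathcal{B}$ nearest to $a_i+x_{t-1}$.
2. Let $x_t=x(N_t)$, and stop if $x_t=x_{t-1}$.

Here and below, ties are broken consistently, that is, by a fixed rule that sees only $i$ and the set of tied labels. We write $T$ for the number of iterations. Waiting for the assignment to repeat would add at most one more.

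Let $\phi_t=\phi(N_t,x_t)$. The next lemma is the usual potential argument (compare [2, 5]).

**Lemma 2.1.** *We have $\phi_1\le4D^2$, and $\phi_{t-1}-\phi_t\ge\|x_t-x_{t-1}\|^2$ for $t\ge2$. The assignments $N_1,\dots,N_{T-1}$ are distinct.*

*Proof.* By (1), $\phi_1\le\phi(N_1,b_1-a_1)\le(2D)^2$. By the choice of $N_t$ and by (1),
$$\phi_{t-1}\ge\phi(N_t,x_{t-1})=\phi_t+\|x_t-x_{t-1}\|^2.$$
Hence $\phi_1>\dots>\phi_{T-1}$. Since $N_t$ determines $\phi_t$, the last claim follows. □

## 3. A lower bound for `ICP`

This section follows the plan of [2]. Our switches are the Redirectors of that paper, and the use of distant regions and of three switches per reset also comes from there. We shorten the argument by working with explicit maps of the integer lattice, and by replacing the geometric Linear Shifter with an evenly spaced staircase.

### 3.1. Building blocks

Fix $q$ and $d$. Let $s=q+3q(d-1)$ and $m=q+s+1\le 3qd$.

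A **switch** is given by a nonzero integer vector $v$ and an integer threshold $\theta$. It maps $x$ to $v$ if $v\cdot x\ge\theta$, in which case it is *on*, and to $0$ otherwise. With $e$ the first unit vector, the **staircase** is the map
$$R(x)=\#\{(i,j): 1\le i\le q,\ 0\le j<q,\ jm+i\le e\cdot x\}\; e .$$

**Lemma 3.1.** *Let $g:\mathbb{Z}^d\to\mathbb{Z}^d$ be the sum of a constant, the staircase and $s$ switches, and let $X\subset\mathbb{Z}^d$ be finite. There are sets with $|\mathcal{A}|=m$ and $|\mathcal{B}|\le2m$ on which one `ICP` iteration takes each $x\in X$ to $g(x)$, without ties.*

*Proof.* We build the sets in groups. A group contributes to the next translation $1/m$ times the sum of $b-a$ over its matched pairs $(a,b)$.

For a switch, put $0$ and $mv$ in $\mathcal{B}$, and put $a=\frac m2v-(\theta-\frac12)v/\|v\|^2$ in $\mathcal{A}$. Then $a+x$ is matched to $mv$ if $v\cdot x>\theta-\frac12$, and to $0$ otherwise. The contribution is the switch plus a constant.

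For the staircase, put $0,me,\dots,qme$ in $\mathcal{B}$, and put $a_i=(\frac{m+1}2-i)e$ in $\mathcal{A}$ for $1\le i\le q$. The first coordinate of $a_i+x$ exceeds the midpoint $(j+\frac12)m$ exactly when $jm+i\le e\cdot x$, and never equals it. The contribution is $R(x)$ plus a constant.

A last group, with one point in each set, adjusts the total constant to that of $g$. Translating a whole group does not change its contribution, so we place the groups far enough apart that no $x\in X$ matches points of different groups. □

### 3.2. A long run

A **run** of length $L$ of a map $g$ is a sequence $x_0,\dots,x_L$ with $x_{t+1}=g(x_t)$, in which the last coordinate of $x_L$ exceeds that of every earlier point. The points of a run are distinct, since a repetition would make $x_L$ equal to an earlier point.

**Lemma 3.2.** *For $1\le\ell\le d$, some map of $\mathbb{Z}^\ell$ that is the sum of a constant, the staircase and $q+3q(\ell-1)$ switches has a run of length at least $q^{\ell+1}$.*

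*Proof.* For $\ell=1$, take
$$g(x)=1+R(x)+(m-q)\cdot\#\{j: 0\le j<q,\ jm+q\le x\}.$$
The last term is a sum of $q$ switches. For $1\le i\le q$ and $0\le j<q$ we have $R(jm+i)=jq+i$. Hence $g(jm+i)=jm+i+1$ when $i<q$, and $g(jm+q)=(j+1)m+1$. Starting at $1$ gives a run of length $q^2$.

Now let $g$ have a run $x_0,\dots,x_L$ in $\mathbb{Z}^\ell$, and let $u$ be the last unit vector. Put $z=g(x_L)+u$ and $w=x_0-g(z)$. For $j\equiv0,1,2 \pmod 3$ respectively, let
$$p_j=0,\ u,\ w\qquad\text{and}\qquad y_j=x_0,\ x_L,\ z,$$
and let $v_j=p_j-p_{j-1}$. Choose a positive integer $H$ with $H^2>|v_j\cdot(x-y_j)|$ for all $j$ and all $x\in\{x_0,\dots,x_L,z\}$. Define $G$ on $\mathbb{Z}^{\ell+1}$ by adding $3q$ switches to the map $(x,h)\mapsto(g(x),0)$. Switch $j\in[3q]$ has vector $(v_j,H)$ and threshold $v_j\cdot y_j+(j-1)H^2$.

Consider a point $(x,iH)$ with $x\in\{x_0,\dots,x_L,z\}$ and $0\le i<3q$. Switch $j$ is on exactly when $v_j\cdot(x-y_j)\ge(j-1-i)H^2$. So it is on for $j\le i$ and off for $j\ge i+2$, and
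$$G(x,iH)=\begin{cases}(g(x)+p_{i+1},\,(i+1)H)&\text{if } v_{i+1}\cdot(x-y_{i+1})\ge0,\\ (g(x)+p_i,\,iH)&\text{otherwise.}\end{cases}$$
When $3\mid i$, the condition reads $u\cdot x\ge u\cdot x_L$, and $x_L$ is the only point of the run that meets it. For such $i$, therefore, $G$ maps
$$(x_1,iH)\to\dots\to(x_L,iH)\to(z,(i+1)H)\to(x_0,(i+2)H)\to(x_1,(i+3)H).$$
Joining these paths for $i=0,3,\dots,3q-3$ gives a run of length $q(L+2)$. □

Theorem 1.1 follows by applying Lemma 3.1 to the map and the run obtained for $\ell=d$.

## 4. A smoothed upper bound for `ICP`

### 4.1. Two elementary facts

We use one standard fact about normal vectors and one about hyperplane arrangements. Counts of the second kind also underlie the worst-case bounds in [4, 6].

**Lemma 4.1.** *A normal vector in $\mathbb{R}^d$ with covariance $\sigma^2I$ falls in a given ball of radius $\rho$ with probability at most $(\rho/\sigma)^d$.*

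*Proof.* The density is at most $(\sqrt{2\pi}\,\sigma)^{-d}$, and the volume is at most $(2\rho)^d$. □

**Lemma 4.2.** *Let $f_{il}$, for $i\in[m]$ and $l\in[r]$, be affine functions on $\mathbb{R}^s$. As $z$ ranges over $\mathbb{R}^s$, at most $(mr^2)^s$ different maps $i\mapsto\arg\min_l f_{il}(z)$ arise.*

*Proof.* The map is determined by the signs, in $\{-,0,+\}$, of the $m\binom r2$ differences $f_{il}(z)-f_{il'}(z)$. Let $F(h,s)$ be the largest number of sign vectors that $h$ affine functions on $\mathbb{R}^s$ can have. The points with a given sign vector form a convex set. A further function splits such a set into at most three parts, and splits it only if the set meets the hyperplane on which that function vanishes. Thus
$$F(h,s)\le F(h-1,s)+2F(h-1,s-1),\qquad F(0,s)=F(h,0)=1.$$
Induction gives $F(h,s)\le(2h+1)^s$, and $2m\binom r2+1\le mr^2$. □

### 4.2. `ICP` smoothed complexity

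*Proof of Theorem 1.2.* For $j\in[r]$, let $\mathcal{F}_j$ be the set of assignments that Step 1 can produce for *some* translation $x$ and *some* position of $b_j$, with all other points left where they are. This set does not depend on $b_j$, and it contains every assignment that `ICP` uses.

We first bound its size. The point $b_l$ nearest to $a_i+x$ is the one that minimizes
$$\|b_l\|^2-2(a_i+x)\cdot b_l .$$
For $l\ne j$, this expression is affine in $x$. For $l=j$, it equals $\tau-2a_i\cdot b_j$, where $\tau=\|b_j\|^2-2x\cdot b_j$. So all of these expressions are affine in $(x,b_j,\tau)\in\mathbb{R}^{2d+1}$, and Lemma 4.2 gives
$$|\mathcal{F}_j|\le(mr^2)^{2d+1}\le n^{6d+3}.$$

Next we count the possible short steps. For any two assignments,
$$x(N')-x(N)=\frac1m\sum_l\lambda_lb_l,\qquad\text{where }\lambda_l=|N'^{-1}(l)|-|N^{-1}(l)|\in\mathbb{Z}. \tag{2}$$
Let $\epsilon=\sigma n^{-20}$. Let $Z$ be the number of triples $(j,N,N')$ such that
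$$N,N'\in\mathcal{F}_j,\qquad\lambda_j\ne0,\qquad\|x(N')-x(N)\|\le\epsilon .$$
Fix $j$ and condition on all points other than $b_j$. This determines which pairs $(N,N')$ meet the first two requirements. For each such pair, (2) shows that the third requirement confines $b_j$ to a fixed ball of radius $m\epsilon/|\lambda_j|\le n\epsilon$. Applying Lemma 4.1 and summing over $j$, we get
$$\mathbf{E}[Z]\le n\cdot n^{12d+6}\cdot(n\epsilon/\sigma)^d=n^{7-7d}\le1 .$$

Finally, consider the iterations $t$ with $1<t<T$. By Lemma 2.1, at most $4D^2/\epsilon^2$ of them have $\|x_t-x_{t-1}\|>\epsilon$. Each of the others has $0<\|x(N_t)-x(N_{t-1})\|\le\epsilon$. Then some $\lambda_j$ in (2) is nonzero, and $Z$ counts the triple $(j,N_{t-1},N_t)$. These triples are distinct because the $N_t$ are. Hence $T\le2+4D^2/\epsilon^2+Z$. □

### 4.3. A smaller exponent

Theorem 1.2 is now proved. For completeness, we also recover the explicit bound $O(|\mathcal{A}|^3|\mathcal{B}|^8\,d\,(D/\sigma)^2p^{-2/d})$ of [2, Theorem 4.8], without the factor $d$. For this we keep the two cases of [2], but one orthogonal projection replaces the maximum-volume lemma and the induction used there.

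**Theorem 4.3.** *Let $\mathcal{A}$ and $\mathcal{B}$ be independent and $\sigma$-perturbed, and let $p>0$. With probability at least $1-2p$, every starting translation gives*
$$T\le2+4|\mathcal{A}|^3|\mathcal{B}|^8(D/\sigma)^2p^{-2/d}.$$

*Proof.* Let $\delta=\sigma p^{1/d}/r^4$. Almost surely the points of $\mathcal{B}$ are distinct. We claim that each of the following statements fails with probability at most $p$.

(a) Every nonzero vector of the form $\sum_{s=1}^{2d}(b_{j_s}-b_{l_s})$ has norm greater than $\delta$. Here $j_s=l_s$ is allowed, so shorter sums are included.

(b) For all distinct $i_1,\dots,i_{2d}\in[m]$, all pairs $j_s\ne l_s$ in $[r]$ and all $x\in\mathbb{R}^d$, we have $\|h(x)\|>\delta/m^2$. Here $h(x)\in\mathbb{R}^{2d}$, and $h_s(x)$ is the signed distance from $a_{i_s}+x$ to the bisector of $b_{j_s}$ and $b_{l_s}$.

In (a) there are $r^{4d}$ sums. One that is not identically zero has a nonzero integer coefficient on some point, so by Lemma 4.1 its norm is at most $\delta$ with probability at most $(\delta/\sigma)^d=p/r^{4d}$.

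In (b), fix $\mathcal{B}$ and one of the at most $(mr^2)^{2d}$ choices of labels. Then $h(x)=h(0)+Vx$, where $V$ is a fixed $2d\times d$ matrix and $h(0)$ is normal with covariance $\sigma^2I$. Project onto a $d$-dimensional subspace orthogonal to the range of $V$. The image of $h(x)$ does not depend on $x$, and by Lemma 4.1 its norm is at most $\delta/m^2$ with probability at most $p/(mr^2)^{2d}$. Union bounds now prove the claim.

Assume (a) and (b), and let $1<t<T$. If iteration $t$ reassigns at most $2d$ points, then (a) gives $\|x_t-x_{t-1}\|>\delta/m$, so $\phi_{t-1}-\phi_t\ge\delta^2/m^2$. Otherwise, pick $2d$ reassigned points $a_{i_s}$, with old labels $j_s$ and new labels $l_s$. Step 1 increases no term of $\phi$, so by (a) and (b),
$$\phi_{t-1}-\phi_t\ge\frac1m\sum_s2\|b_{j_s}-b_{l_s}\|\,|h_s(x_{t-1})|\ge\frac{2\delta}m\|h(x_{t-1})\|\ge\frac{\delta^2}{m^3}.$$
Since $\phi_1\le4D^2$, we conclude that $T-2\le4D^2m^3/\delta^2$. □

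## 5. An application to `k-means`

Let $\mathcal{X}=\{y_1,\dots,y_n\}$, where we may assume $n\ge2$. A **clustering** is a map $C:[n]\to[k]$. If its $l$-th cluster $C^{-1}(l)$ is nonempty, $c_l(C)$ denotes the center of mass of the corresponding points. Starting from any $k$ centers, iteration $t$ of `k-means` does the following.

1. For each $i$, let $C_t(i)$ be the label of the center nearest to $y_i$.
2. Move each center $l$ with a nonempty cluster to $c_l(C_t)$, and stop if no center has moved.

The center of an empty cluster stays in place. Discarding it instead changes nothing below, since a discarded center acts like a very distant one.

Let $T$ be the number of iterations, and let $\psi_t=\sum_i\|y_i-c_{C_t(i)}(C_t)\|^2$. Then $\psi_1\le nD^2$. For $t\ge2$, applying identity (1) within each cluster shows that $\psi_{t-1}-\psi_t$ is at least the squared distance moved by any one center. As before, $C_1,\dots,C_{T-1}$ are therefore distinct.

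*Proof of Theorem 1.3.* For $j\in[n]$, let $\mathcal{F}_j$ be the set of clusterings that agree on $[n]\setminus\{j\}$ with the outcome of Step 1 for some centers $c_1,\dots,c_k$. This set does not depend on $y_j$, and it contains every $C_t$. The center nearest to $y_i$ minimizes $\|c_l\|^2-2y_i\cdot c_l$, which is linear in $(c_l,\|c_l\|^2)_{l\in[k]}\in\mathbb{R}^{k(d+1)}$. There are $k$ choices for the label of $j$, so Lemma 4.2 gives
$$|\mathcal{F}_j|\le k\,(nk^2)^{k(d+1)}\le n^{6kd+1}.$$

Let $\epsilon=\sigma p^{1/d}n^{-12k-5}$. Let $Z$ be the number of quadruples $(j,l,C,C')$ such that

- $C,C'\in\mathcal{F}_j$;
- the $l$-th clusters of $C$ and $C'$ are nonempty, and exactly one of them contains $j$;
- $\|c_l(C')-c_l(C)\|\le\epsilon$.

Fix $j$ and condition on all points other than $y_j$. This determines which quadruples meet the first two requirements. For each of them, the coefficient of $y_j$ in $c_l(C')-c_l(C)$ is at least $1/n$ in absolute value. The third requirement thus confines $y_j$ to a fixed ball of radius at most $n\epsilon$. By Lemma 4.1,
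$$\mathbf{E}[Z]\le nk\cdot n^{12kd+2}\cdot(n\epsilon/\sigma)^d\le(n^{12k+5}\epsilon/\sigma)^d=p .$$

Set aside the last iteration, and the at most $k$ iterations in which some cluster is nonempty for the first time. The latter include iteration 1. In every remaining iteration $t$, some center $l$ moves from $c_l(C)$, for an earlier clustering $C$, to a different point $c_l(C_t)$. In at most $nD^2/\epsilon^2$ iterations is this move longer than $\epsilon$. In each of the others, some $j$ lies in exactly one of the two clusters, and $Z$ counts $(j,l,C,C_t)$. These quadruples are distinct because the $C_t$ are. Hence $T\le k+1+nD^2/\epsilon^2+Z$. □

## 6. Discussion and open problems

Both smoothed bounds of [2] follow from one comparison. The number of available assignments is exponential in $d$, and the chance that a single point falls in a small ball is exponentially small in $d$. Our proofs of Theorems 1.2 and 1.3 use only independence and Lemma 4.1, so they apply to any independent points whose densities are bounded by $(2\sigma)^{-d}$.

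Two questions remain. The first is whether an exponent as small as that of Theorem 4.3 has a proof without cases. The second concerns `k-means`, where we count over about $kd$ parameters but use only $d$ random coordinates. It would be interesting to know whether withholding several points leads to a short proof of the polynomial bound of [1].

## References

[1] D. Arthur, B. Manthey, and H. Röglin. k-means has polynomial smoothed complexity. In *Proc. 50th IEEE Symposium on Foundations of Computer Science*, 2009. arXiv:0904.1113.

[2] D. Arthur and S. Vassilvitskii. Worst-case and smoothed analysis of the ICP algorithm, with an application to the k-means method. In *Proc. 47th IEEE Symposium on Foundations of Computer Science*, 2006. Journal version: *SIAM J. Comput.*, 39(2):766–782, 2009. Statement numbers refer to the conference version.

[3] P. J. Besl and N. D. McKay. A method for registration of 3-D shapes. *IEEE Trans. Pattern Anal. Mach. Intell.*, 14(2):239–256, 1992.

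[4] E. Ezra, M. Sharir, and A. Efrat. On the ICP algorithm. In *Proc. 22nd Symposium on Computational Geometry*, 2006.

[5] S. Har-Peled and B. Sadri. How fast is the k-means method? *Algorithmica*, 41:185–202, 2005.

[6] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *Proc. 10th Symposium on Computational Geometry*, pages 332–339, 1994.

[7] S. P. Lloyd. Least squares quantization in PCM. *IEEE Trans. Inform. Theory*, 28(2):129–136, 1982.

[8] B. Manthey and H. Röglin. Improved smoothed analysis of the k-means method. In *Proc. 20th ACM-SIAM Symposium on Discrete Algorithms*, 2009. Statement numbers refer to arXiv:0809.1715.

[9] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 51(3):385–463, 2004.
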